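# Correct model structure can make least-squares identification worse

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether imposing correct linear restrictions can degrade the least-squares identification of a multi-output system. We show that it can, when accuracy is measured by the largest one-step prediction error, i.e., in operator norm. For a stable linear system with $d$ states observed over $T\gtrsim d$ steps, the structure-agnostic estimator has error $O(\sqrt{d/T})$. With $n$ free parameters, $2d\le n<d^2$, the worst-case error of the structure-exploiting estimator is exactly of order $\sqrt{d/T}+\sqrt{nd}/T$. One true linear equation, or the true sparsity pattern, can therefore raise the required trajectory length from $d$ to $d^{3/2}$. The cause is an explicit bias matrix, and the loss is avoidable. Once $T\gtrsim d\log d$, a modified estimator nearly attains the asymptotic Gaussian accuracy, for every structure and in every norm.

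**Index Terms.** System identification, statistical learning, linear restrictions, finite-sample bias, parsimony principle.

## I. Introduction

Prior knowledge about a dynamical system often takes the form of linear restrictions: some couplings are absent, and others share a parameter. Simpson, Baumgärtner, Köhler and Diehl [1] recently gave finite-sample guarantees for least squares under such restrictions, by applying self-normalized martingale bounds [2] directly to multi-output regression. They compare this *structure-exploiting* estimator with the *structure-agnostic* one, which fits every entry of the system matrices. Their criterion is the largest one-step prediction error. In their heat-transfer example the structure-exploiting estimator wins clearly, as the parsimony principle [3] suggests.

The guarantees for the two estimators are, however, of different kinds. For a stable system with $d$ states, the agnostic estimator has operator-norm error $O(\sqrt{d/T})$ once $T\gtrsim d$, although it fits $d^2$ parameters [4], [5]. For a structure with $n$ parameters, the prediction bounds of [1] pass through the Frobenius norm and are of order $\sqrt{n/T}$ at best. The operator-norm bound of Zheng and Cheng [6, Proposition 1] allows linear restrictions but requires $T\gtrsim n$. For $d\ll T\ll n$, one thus obtains a better guarantee by discarding correct knowledge. Is this a weakness of the proofs, or can correct structure really hurt?

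*Contribution:* We show that it can hurt, and we determine the worst-case loss up to constant factors. The loss occurs without any controller, with Gaussian noise and a system matrix of norm at most $1/2$. It is caused neither by slow mixing nor by poor excitation. We also construct an estimator whose guarantee can only improve when correct restrictions are added.

*Outline:* Section II states the problem. Section III gives an error expansion, the worst-case rate and the modified estimator. Section IV discusses these results and extends the upper bound to feedback systems. Section V works out the two examples behind the lower bounds, and Section VI concludes.

*Notation:* We write $\langle Y,Z\rangle=\mathrm{Tr}(Y^\top Z)$. The Frobenius norm, operator norm and spectral radius are $\|\cdot\|_{\rm Fr}$, $\|\cdot\|_{\rm op}$ and $\rho(\cdot)$, and $e_i$ is the $i$th unit vector. For a random variable $Y$, we set $|Y|_q=(\mathbb E|Y|^q)^{1/q}$. The positive constants $C$ and $c$ may change from one occurrence to the next. They depend only on the number $J$ in Assumption 1.

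## II. The setup

### A. The structured linear model

We observe $x_0,\dots,x_T\in\mathbb R^d$, generated by
$$x_{t+1}=A_\star x_t+w_t,\qquad A_\star\in\bar A+\mathcal L. \tag{1}$$
The matrix $\bar A$ and the $n$-dimensional subspace $\mathcal L\subseteq\mathbb R^{d\times d}$ are known. We call $\mathcal L$ the *structure*. After a basis of $\mathcal L$ is chosen, (1) is an affine-in-parameter model in the sense of [1].

The structure-exploiting Ordinary Least Squares (OLS) estimator is
$$\hat A_{\mathcal L}=\arg\min_{A\in\bar A+\mathcal L}\ \sum_{t=0}^{T-1}\|x_{t+1}-Ax_t\|^2 .$$
The agnostic estimator $\hat A_{\rm full}$ corresponds to $\mathcal L=\mathbb R^{d\times d}$. Define
$$S=\frac1T\sum_{t=0}^{T-1}w_tx_t^\top,\qquad \Phi=\frac1T\sum_{t=0}^{T-1}x_tx_t^\top .$$
If $\Phi\succ0$, the error $\Delta=\hat A_{\mathcal L}-A_\star$ is the unique element of $\mathcal L$ such that
$$\langle D,\Delta\Phi\rangle=\langle D,S\rangle\qquad\text{for all }D\in\mathcal L. \tag{2}$$
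In particular, $\hat A_{\rm full}-A_\star=S\Phi^{-1}$.

### B. When structure cannot hurt

We study $\|\Delta\|_{\rm op}$, the largest one-step prediction error over states of unit norm. Three standard arguments suggest that structure should help.

1. By (2), $\Delta\Phi^{1/2}$ is an orthogonal projection of $(\hat A_{\rm full}-A_\star)\Phi^{1/2}$. Structure therefore never increases the weighted Frobenius error. In a regression with a single output, this is also the weighted operator-norm error.
2. If the regressors are independent of Gaussian noise, then, given the regressors, the agnostic error is $\Delta$ plus an independent centered term. By Jensen's inequality, structure does not increase the expected error in any norm.
3. The same argument applies to the Gaussian limit as $T\to\infty$ with $d$ fixed.

A counterexample must therefore combine several outputs, regressors that depend on past noise, and a finite sample. This is the setting of [1].

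### C. Assumptions

**Assumption 1** (Stability). *We have $\sum_{k\ge0}\|A_\star^k\|_{\rm op}\le J$.*

The matrix $\Gamma=\sum_{k\ge0}A_\star^k(A_\star^k)^\top$ then satisfies $I\preccurlyeq\Gamma\preccurlyeq J^2I$.

**Assumption 2** (Gaussian noise and stationarity). *The vectors $x_0\sim\mathcal N(0,\Gamma)$ and $w_t\sim\mathcal N(0,I)$, $t\ge0$, are independent.*

Both assumptions hold throughout, except in Section IV-C. All lower bounds use $\|A_\star\|_{\rm op}\le1/2$. There we can take $J=2$, so the constants are absolute.

## III. Main results

Choose a basis $D_1,\dots,D_n$ of $\mathcal L$ with $\langle D_i,D_j\Gamma\rangle=\delta_{ij}$, and define
$$\mathcal R(Z)=\sum_{i=1}^n\langle D_i,Z\rangle D_i .$$
The map $\mathcal R$ is self-adjoint, has rank $n$, and satisfies $\mathcal R(D\Gamma)=D$ for $D\in\mathcal L$. It is a contraction in Frobenius norm, because
$$\|\mathcal R(Z)\|_{\rm Fr}^2\le\langle\mathcal R(Z),\mathcal R(Z)\Gamma\rangle=\langle\mathcal R(Z),Z\rangle .$$

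The derivative of $\Gamma$ with respect to $A_\star$ in the direction $D$ is $\Gamma'(D)=\sum_{k\ge0}\Gamma'_k(D)$, where
$$\Gamma_k'(D)=A_\star^k\big(D\Gamma A_\star^\top+A_\star\Gamma D^\top\big)(A_\star^k)^\top .$$
We define the *bias matrix*
$$B=\mathcal R\Big(\sum_{i=1}^nD_i\,\Gamma'(D_i)\Big), \tag{3}$$
which does not depend on the chosen basis. For $d=n=1$ it equals $2A_\star$, and $-B/T$ is the classical first-order bias of an autoregression [7], [8]. The next theorem shows that $B$ still governs the error when the number of parameters far exceeds $T$.

**Theorem 1** (Error expansion). *Let $\delta\in(0,1)$, $p=d+\log(1/\delta)$ and $T\ge Cp$. For every structure $\mathcal L$, with probability at least $1-\delta$,*
$$\Big\|\hat A_{\mathcal L}-A_\star+\frac BT\Big\|_{\rm op}\le C\sqrt{\frac pT}\Big(1+\frac{\sqrt{np}}T\Big), \tag{4}$$
$$\|\hat A_{\rm full}-A_\star\|_{\rm op}\le C\sqrt{\frac pT}. \tag{5}$$

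The bound (5) is known [5] and is included for comparison.

### A. Proof of Theorem 1

Set $\Psi=\Phi-\Gamma$. The normal equations (2) become
$$\Delta=\mathcal R(S)-\mathcal R(\Delta\Psi). \tag{6}$$
Substituting (6) into itself gives
$$\Delta=\mathcal R(S)-Q+\mathcal R\big(\mathcal R(\Delta\Psi)\Psi\big),\qquad Q=\mathcal R\big(\mathcal R(S)\Psi\big). \tag{7}$$
Expansions of this type underlie the classical bias formulas, and one is used for unrestricted OLS in [9]. Here $Q$ can be the dominant term, so we need both its fluctuation and its mean. These come from the following lemmas, which are proved in the appendix. The first is a consequence of Pisier's inequality [10].

**Lemma 1** (A concentration inequality). *Let $\xi$ be a standard Gaussian vector and let $F$ be a polynomial map with values in $\mathbb R^{d\times d}$. Suppose that its derivative satisfies $\|F'(\xi)h\|_{\rm Fr}\le\Lambda(\xi)\|h\|$ for all $h$. Then, for $q\ge2$,*
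$$\big|\,\|F-\mathbb EF\|_{\rm op}\big|_q\le C\sqrt{d+q}\;|\Lambda|_q .$$
*If $F$ takes values in $\mathcal L$, then also $\big|\,\|F-\mathbb EF\|_{\rm Fr}\big|_q\le C\sqrt{n+q}\;|\Lambda|_q$.*

**Lemma 2** (The mean of the quadratic term). *We have*
$$\|B\|_{\rm Fr}\le C\sqrt{nd},\qquad \|\mathbb EQ-B/T\|_{\rm Fr}\le C\sqrt{nd}/T^2 .$$
*Moreover, for fixed $\mathcal L$, regard $B$ as a function of the system matrix. If $\|A\|_{\rm op},\|A'\|_{\rm op}\le1/2$, then*
$$\|B(A)-B(A')\|_{\rm Fr}\le C\sqrt{nd}\,\|A-A'\|_{\rm op}. \tag{8}$$

*Proof of Theorem 1.* The matrix $\Xi=[\Gamma^{-1/2}x_0,w_0,\dots,w_{T-1}]$ has independent standard Gaussian entries. Put $W=[w_0,\dots,w_{T-1}]$ and
$$X=[x_0,\dots,x_{T-1}]=\sum_{k\ge0}A_\star^k\,[x_0,w_0,\dots,w_{T-2}]\,U^k,$$
where right multiplication by $U$ shifts the columns one place to the right. By Assumption 1, the linear maps $\Xi\mapsto W$ and $\Xi\mapsto X$ are bounded by $C$, both in Frobenius norm and in operator norm.

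Since $S=WX^\top/T$ and $\Phi=XX^\top/T$, the product rule shows that $S$, $\mathcal R(S)$ and $\Psi$ satisfy the hypothesis of Lemma 1 with
$$\Lambda_0=C\|\Xi\|_{\rm op}/T .$$
The standard bound on the norm of a Gaussian matrix [11, Section 7.3] gives $|\Lambda_0|_q\le C/\sqrt T$ for $2\le q\le T$. All three matrices have mean zero, so
$$\big|\,\|S\|_{\rm op}+\|\mathcal R(S)\|_{\rm op}+\|\Psi\|_{\rm op}\big|_{4p}\le C\sqrt{\frac pT},\qquad \big|\,\|\mathcal R(S)\|_{\rm Fr}\big|_{2p}\le C\sqrt{\frac{n+p}T}. \tag{9}$$

Again by the product rule, $Q$ satisfies the hypothesis of Lemma 1 with $\Lambda=\Lambda_0(\|\Psi\|_{\rm op}+\|\mathcal R(S)\|_{\rm op})$. The Cauchy–Schwarz inequality and (9) give $|\Lambda|_{2p}\le C\sqrt p/T$. Hence
$$\big|\,\|Q-\mathbb EQ\|_{\rm op}\big|_{2p}\le Cp/T. \tag{10}$$

By Markov's inequality, with probability at least $1-3e^{-2p}\ge1-\delta$, each of the three random variables in (9) and (10) is at most $e$ times its stated bound. On this event $\|\Psi\|_{\rm op}\le1/2$, since $T\ge Cp$. Thus $\Phi\succcurlyeq I/2$, which gives (5). Furthermore, (6) implies
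$$\tfrac23\|\mathcal R(S)\|_{\rm Fr}\le\|\Delta\|_{\rm Fr}\le2\|\mathcal R(S)\|_{\rm Fr}. \tag{11}$$
The last term of the expansion (7) has Frobenius norm at most $\|\Psi\|_{\rm op}^2\|\Delta\|_{\rm Fr}$. With Lemma 2, we obtain
$$\Big\|\Delta+\frac BT\Big\|_{\rm op}\le C\Big(\sqrt{\frac pT}+\frac pT+\frac{\sqrt{nd}}{T^2}+\frac pT\sqrt{\frac{n+p}T}\Big).$$
This implies (4), because $d\le p\le T$. ∎

### B. Consequences for the worst-case error

For $A_\star=I/2$ and no restrictions, (3) gives $B=(d+1)I/2$. The bias $B/T$ then has operator norm of order $d/T$, which is harmless. Its Frobenius norm, however, is of order $d^{3/2}/T$. Imposing a structure projects the error, and a projection can gather this Frobenius mass into one singular direction. The next lemma, proved in Section V, shows that this happens.

**Lemma 3** (Structures with a large bias).

*(a) Let $A_\star=I/2$ and $2d\le n\le d^2-1$. There is an $n$-dimensional structure, all of whose elements have rank at most $2n/d$, such that*
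$$\big\|B+\tfrac14\sqrt{nd}\;e_1e_1^\top\big\|_{\rm op}\le Cd .$$

*(b) Let $d\ge2$ be a power of two. There are a sparsity pattern and a matrix $A_\circ$ supported on it with the following property. Let $\mathcal L$ consist of all matrices supported on the pattern. Then every $A_\star\in\mathcal L$ with $\|A_\star-A_\circ\|_{\rm op}\le c$ satisfies $\|A_\star\|_{\rm op}\le1/2$ and $\|B\|_{\rm op}\ge cd^{3/2}$.*

**Theorem 2** (Worst-case error of structure-exploiting OLS). *Let $T\ge Cd$. For every $n$-dimensional structure, with probability at least $1-e^{-d}$,*
$$\|\hat A_{\mathcal L}-A_\star\|_{\rm op}\le C\Big(\sqrt{\frac dT}+\frac{\sqrt{nd}}T\Big). \tag{12}$$
*Conversely, let $A_\star=I/2$ and $2d\le n\le d^2-1$. There is an $n$-dimensional structure, not depending on $T$, such that with probability at least $1-C/d$,*
$$\|\hat A_{\mathcal L}-A_\star\|_{\rm op}\ge c\Big(\sqrt{\frac dT}+\frac{\sqrt{nd}}T\Big). \tag{13}$$

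*Proof.* We work on the event from the proof of Theorem 1, with $\delta=e^{-d}$. The bound (12) follows from (4) and Lemma 2.

For the converse, take the structure of Lemma 3(a) and put $\mu=\sqrt{nd}/(4T)$. By (4),
$$\|\Delta-\mu e_1e_1^\top\|_{\rm op}\le C\sqrt{d/T}\,(1+\mu). \tag{14}$$
Since $T\ge Cd$, it follows that $\|\Delta\|_{\rm op}\ge\mu/2-C\sqrt{d/T}$.

Next, consider $f=\|\mathcal R(S)\|_{\rm Fr}^2$. The variables $\langle D_i,S\rangle$ are centered and uncorrelated with variance $1/T$, and $\Gamma=\frac43I$. Therefore $\mathbb Ef=3n/(4T)$. The Gaussian Poincaré inequality and Lemma 1 with $q=4$ give
$$\mathrm{Var}f\le4\,\mathbb E[\Lambda_0^2f]\le Cn/T^2 .$$
By Chebyshev's inequality, $f\ge n/(2T)$ with probability at least $1-C/n$. In that case, (11) and the rank bound yield
$$\|\Delta\|_{\rm op}^2\ge\frac d{2n}\|\Delta\|_{\rm Fr}^2\ge\frac d{9T}.$$
A convex combination of the two lower bounds on $\|\Delta\|_{\rm op}$ gives (13). ∎

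The case $n=d^2$ is excluded from (13) because it is the agnostic estimator, which satisfies (5). Removing a single degree of freedom already produces the largest loss.

**Corollary 1** (One true equation can destabilize the estimate). *Let $A_\star=I/2$ and $Cd\le T\le d^{3/2}/5$. Impose only the true equation*
$$A_{11}+\frac1{\sqrt{d-1}}\sum_{i=2}^dA_{ii}=\frac{1+\sqrt{d-1}}2 .$$
*Then, with probability at least $1-e^{-d}$,*
$$\rho(\hat A_{\rm full})\le\frac34,\qquad \rho(\hat A_{\mathcal L})\ge\frac12+\frac{3d^{3/2}}{20T}\ge\frac54 .$$

*Proof.* The first bound follows from (5). The equation defines the structure of Section V-A for $n=d^2-1$, and here $\mu\ge d^{3/2}/(5T)\ge1$. By (14), $\hat A_{\mathcal L}=I/2+\mu e_1e_1^\top+Z$ with $\|Z\|_{\rm op}\le\mu/4$.

For $u\in[0,1]$, the Bauer–Fike theorem places the eigenvalues of $I/2+\mu e_1e_1^\top+uZ$ in the two disjoint discs of radius $\mu/4$ around $1/2$ and $1/2+\mu$. By continuity in $u$, the second disc contains an eigenvalue at $u=1$. ∎

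**Corollary 2** (The true sparsity pattern can hurt). *Let $d\ge2$ be a power of two. There is a matrix $A_\star$ with $\|A_\star\|_{\rm op}\le1/2$ such that, for each $T$ with $Cd\le T\le cd^2$, OLS restricted to the exact support of $A_\star$ satisfies*
$$\|\hat A_{\mathcal L}-A_\star\|_{\rm op}\ge c\,d^{3/2}/T$$
*with probability at least $1-e^{-d}$.*

*Proof.* Almost every matrix in the ball of Lemma 3(b) has the whole pattern as its support. Take one of them. By (4) and $n\le d^2$, the error is at least $cd^{3/2}/T-C\sqrt{d/T}\,(1+d^{3/2}/T)$. In the stated range of $T$, the subtracted term is at most half of the first. ∎

### C. An estimator that keeps the benefit of structure

For fixed $d$, the scaled error $\sqrt T\Delta$ converges in distribution [12] to
$$G_{\mathcal L}=\sum_{i=1}^ng_iD_i,\qquad g\sim\mathcal N(0,I_n).$$
For every norm $\nu$, this limit obeys the parsimony principle:
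$$\mathcal L\subseteq\mathcal L'\quad\Longrightarrow\quad\mathbb E\,\nu(G_{\mathcal L})\le\mathbb E\,\nu(G_{\mathcal L'}).$$
To see this, extend the basis and apply Jensen's inequality. Taking $\mathcal L'=\mathbb R^{d\times d}$ gives $\mathbb E\|G_{\mathcal L}\|_{\rm op}\le2\sqrt d$. By Theorem 2, OLS can need $T\gtrsim n$ to come within a constant factor of this benchmark. We now reach it with $T\gtrsim d\log d$.

The idea is to correct the estimate by passing through the data backwards in time. Each noise vector in the correction is then multiplied only by matrices determined by its past. This idea comes from online debiasing [13] and reverse experience replay [14].

Fix $\varepsilon\in(0,1/6]$, and set $K=1+\lceil\log_2d\rceil$ and $\ell=\lfloor\varepsilon T/(2K)\rfloor$. Split $\{0,\dots,T-1\}$ into consecutive windows $\mathcal I_0,\dots,\mathcal I_K$ of lengths
$$T_0=\ell,\qquad T_j=\ell+\lfloor\varepsilon2^{-j}T\rfloor\ \ (2\le j\le K),\qquad T_1=T-\sum_{j\ne1}T_j\ge(1-\varepsilon)T .$$
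Let $\Phi_j$ and $S_j(A)$ be the averages over $\mathcal I_j$ of $x_tx_t^\top$ and $(x_{t+1}-Ax_t)x_t^\top$, respectively. Starting from $A_K=\hat A_{\mathcal L}$, compute, for $j=K,\dots,1$,
$$A_{j-1}=A_j+\arg\min_{Z\in\mathcal L}\big\{\langle Z,Z\Phi_0\rangle-2\langle Z,S_j(A_j)\rangle\big\}. \tag{15}$$
The estimate is $\tilde A_{\mathcal L}=A_0$. Computing it requires no knowledge of $\Gamma$ or $J$.

**Theorem 3** (Gaussian accuracy in every norm). *Let $\delta\in(0,1)$, $p=d+\log(1/\delta)$ and $T\ge C\varepsilon^{-3}p\log(2d)$. There is an event $\mathcal E$ of probability at least $1-\delta$ such that, for every structure $\mathcal L$ and every norm $\nu$ on $\mathbb R^{d\times d}$,*
$$\mathbb E\big[\nu(\tilde A_{\mathcal L}-A_\star)\mathbf 1_{\mathcal E}\big]\le(1+C\varepsilon)\,\frac{\mathbb E\,\nu(G_{\mathcal L})}{\sqrt T}. \tag{16}$$

*Proof.* Let $\mathcal E$ be the event that $\|\Phi_j-\Gamma\|_{\rm op}\le\varepsilon$ for all $j$. Every window has length at least $\ell\ge Cp/\varepsilon^2$. By stationarity, (9) and Markov's inequality, $\mathcal E$ fails with probability at most $(K+1)e^{-2p}\le\delta$.

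Identify $\theta\in\mathbb R^n$ with $\sum_i\theta_iD_i$, and let $\theta_j$ represent $A_j-A_\star$. Define
$$M_t=[D_1x_t,\dots,D_nx_t],\qquad V_j=\frac1{T_j}\sum_{t\in\mathcal I_j}M_t^\top M_t,\qquad s_j=\frac1{T_j}\sum_{t\in\mathcal I_j}M_t^\top w_t .$$
Then (15) reads $\theta_{j-1}=P_j\theta_j+V_0^{-1}s_j$, with $P_j=I-V_0^{-1}V_j$. Hence
$$\theta_0=\sum_{j=1}^KU_js_j+P_1\cdots P_K\,\theta_K,\qquad U_j=P_1\cdots P_{j-1}V_0^{-1}. \tag{17}$$
On $\mathcal E$ we have $\|V_j-I\|_{\rm op}\le\varepsilon$, since $\Gamma\succcurlyeq I$, and therefore $\|P_j\|_{\rm op}\le3\varepsilon$. The matrix $U_j$ depends only on the windows before $\mathcal I_j$.

*The sum in (17).* For $j\ge1$ and $t\in\mathcal I_j$, let $\chi_t$ be the indicator of the event
$$\|V_i-I\|_{\rm op}\le\varepsilon\ \text{ for all }i<j,\qquad \sum_{k\in\mathcal I_j,\,k\le t}M_k^\top M_k\preccurlyeq(1+\varepsilon)T_jI .$$
It is a function of $x_0,\dots,x_t$ and equals one on $\mathcal E$. On $\mathcal E$, the sum in (17) therefore equals
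$$v=\sum_{j=1}^K\sum_{t\in\mathcal I_j}\chi_t\,T_j^{-1}U_jM_t^\top w_t .$$
Each summand is centered and Gaussian given $x_0,\dots,x_t$. The sum $\Sigma$ of the conditional covariances satisfies $\Sigma\preccurlyeq\tau I$, where
$$\tau=\frac{1+\varepsilon}{(1-\varepsilon)^2}\sum_{j=1}^K\frac{(3\varepsilon)^{2j-2}}{T_j}\le\frac{1+\varepsilon}{(1-\varepsilon)^2}\Big(\frac1{1-\varepsilon}+72\varepsilon\Big)\frac1T\le\frac{1+C\varepsilon}T .$$
Here we used $T_j\ge\varepsilon2^{-j}T$ for $j\ge2$.

Successive conditioning gives $\mathbb E\exp(\lambda^\top v-\frac12\lambda^\top\Sigma\lambda)=1$ for every $\lambda\in\mathbb R^n$. Consequently, for an independent $g\sim\mathcal N(0,I_n)$, the vector $v+(\tau I-\Sigma)^{1/2}g$ has the moment generating function of $\mathcal N(0,\tau I)$. Jensen's inequality, applied conditionally on the data, yields
$$\mathbb E\,\nu(v)\le\sqrt\tau\;\mathbb E\,\nu(g).$$

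*The last term in (17).* Put $s=T^{-1}\sum_{t<T}M_t^\top w_t$, so that $\mathbb E\|s\|^2=n/T$. The Gram matrix of the whole sample is a convex combination of the $V_j$. On $\mathcal E$ we thus have $\|\theta_K\|\le2\|s\|$, and
$$\|P_1\cdots P_K\|_{\rm op}\le3\varepsilon\,2^{1-K}\le3\varepsilon/d\le3\varepsilon/\sqrt n .$$
Conditioning $g$ on its component along a fixed $\theta$ shows that $\nu(\theta)\le\sqrt{\pi/2}\,\|\theta\|\,\mathbb E\,\nu(g)$. The last term therefore contributes at most $8\varepsilon\,\mathbb E\,\nu(g)/\sqrt T$ to the left-hand side of (16). Adding the two contributions proves the claim. ∎

For instance, consider a sparsity pattern with at most $k$ free entries in each row and column. The covariance of $G_{\mathcal L}$ is dominated by that of a matrix with independent standard Gaussian entries on the pattern. The latter has expected operator norm at most $C\sqrt{k+\log d}$ [15, Theorem 3.1]. The right-hand side of (16) is then $O(\sqrt{(k+\log d)/T})$ in operator norm, even when $T$ is much smaller than the number of parameters.

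## IV. Discussion

### A. Sample complexity and size of the loss

Among trajectory lengths $T\ge Cd$, Theorem 2 shows that structure-exploiting OLS needs
$$T\asymp\frac d{\eta^2}+\frac{\sqrt{nd}}\eta$$
steps in the worst case to reach a small accuracy $\eta$. The agnostic estimator needs only the first term.

For $T\le n$, the ratio of the two errors can be of order $\sqrt{n/T}$. It reaches $\sqrt d$ when $n\asymp d^2$ and $T\asymp d$. No larger order is possible, by the first argument of Section II-B and the inequality $\|Z\|_{\rm Fr}\le\sqrt d\,\|Z\|_{\rm op}$.

For $T\gtrsim n$, the bound (12) has the agnostic order. Our results are therefore consistent with the two-parameter example in [1]. The loss concerns large systems whose structure leaves many parameters free, and we do not claim that it is typical of such structures. For a given system and structure with $T\gtrsim d+\sqrt{nd}$, Theorem 1 decides the matter: the error exceeds the order $\sqrt{d/T}$ precisely when $\|B\|_{\rm op}\gg\sqrt{dT}$.

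### B. Relation to existing results

Zheng and Cheng [6] show that correct restrictions improve their error bounds. Their condition $T\gtrsim n$ excludes exactly the range in which Theorem 2 finds a loss. The bounds of [1], and those of Tyagi and Efimov [16] for convex constraints, control Frobenius-type errors and so do not detect it. Zhou and Tu [9] match the Gaussian limit for unrestricted OLS under more general noise, up to constants in Frobenius norm and logarithmic factors in operator norm. Theorem 3 uses a different estimator and covers all structures and norms, with a constant close to one.

The bias of autoregressive estimates is classical [7], [8]. Mikusheva and Sølvsten [17] show, for a single output, that such a bias can make OLS inconsistent when the number of regressors is proportional to $T$. In Corollary 1, each output has only $d$ regressors and $d/T$ may tend to zero. The failure arises because the restriction adds up the small biases of many outputs.

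Al-Ghattas [18] shows that tightening a convex constraint can increase the risk of least squares in a Gaussian model. That mechanism cannot operate for linear subspaces, by Section II-B.

### C. Feedback and subgaussian noise

The upper bound extends to the noise model of [1], under an excitation condition of the type used in its Corollary 3. Consider
$$x_{t+1}=A_\star x_t+b_t+w_t,$$
where $b_t$ is a known input term that may depend arbitrarily on the past. It is subtracted from $x_{t+1}$ before fitting. We assume only that $\mathbb E[e^{\lambda^\top w_t}\mid\text{past}]\le e^{\|\lambda\|^2/2}$ for all $\lambda$.

**Proposition 1** (An operator-norm bound under feedback). *Let $\Gamma\succcurlyeq I$ be deterministic and let $\varepsilon\in(0,1/2]$. Suppose that $(1-\varepsilon)\Gamma\preccurlyeq\Phi\preccurlyeq(1+\varepsilon)\Gamma$ with probability at least $1-\delta'$. Then, with probability at least $1-\delta-\delta'$ and with an absolute constant $C$,*
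$$\|\hat A_{\mathcal L}-A_\star\|_{\rm op}\le C\,\frac{\sqrt{d+\log(1/\delta)}+\varepsilon\sqrt n}{\sqrt T}.$$

*Proof.* Use the coordinates from the proof of Theorem 3, built from this $\Gamma$. The error is $V^{-1}s$, with $V=T^{-1}\sum_tM_t^\top M_t$. On the excitation event, $\|V^{-1}s-s\|\le2\varepsilon\|s\|$.

Let $\bar s$ retain only those terms of $s$ for which $\sum_{k\le t}M_k^\top M_k\preccurlyeq2TI$. It equals $s$ on the excitation event. By successive conditioning, it is subgaussian with variance proxy $2I/T$. Hence, by [1, Corollary 4], $\|\bar s\|^2\le C(n+\log(2/\delta))/T$ with probability at least $1-\delta/2$.

For unit vectors $u,u'$, we have $\sum_i(u^\top D_iu')^2\le1$, because $\mathcal R$ is a contraction. Thus $u^\top(\sum_i\bar s_iD_i)u'$ is subgaussian with proxy $2/T$. A union bound over two $1/4$-nets of size $9^d$ gives $\|\sum_i\bar s_iD_i\|_{\rm op}^2\le C(d+\log(2/\delta))/T$ with probability at least $1-\delta/2$. The claim follows from the triangle inequality and $\|\sum_i\theta_iD_i\|_{\rm op}\le\|\theta\|$. ∎

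This replaces the term $\sqrt n$ obtained from [1, Corollary 3] by $\sqrt d+\varepsilon\sqrt n$. The term $\varepsilon\sqrt n$ cannot be removed: by (9), the systems in (13) satisfy the hypothesis with $\varepsilon=C\sqrt{d/T}$ and $\delta'=e^{-d}$.

There is also a simple safeguard that needs no concentration of $\Phi$. Suppose that $\|(\hat A_{\rm full}-A_\star)\Phi^{1/2}\|_{\rm op}\le\beta$, for instance with the radius of [19, Theorem IV.1]. Minimize the least-squares cost over those $A\in\bar A+\mathcal L$ with $\|(A-\hat A_{\rm full})\Phi^{1/2}\|_{\rm op}\le\beta$. The result has weighted operator-norm error at most $2\beta$. It is also the projection of $\hat A_{\mathcal L}$ onto a closed convex set containing $A_\star$, so its weighted Frobenius error is at most that of $\hat A_{\mathcal L}$.

## V. Examples

This section proves Lemma 3 by evaluating (3) exactly.

### A. Example 1: Independent states and one linear equation

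Let $A_\star=I/2$ and $r=\lfloor(n+1)/d\rfloor\ge2$. Let $\Omega$ consist of the first $n+1$ matrix positions, counted row by row, so that it contains $r$ complete rows. Define
$$N=\frac1{\sqrt2}\Big(e_1e_1^\top+\frac1{\sqrt{r-1}}\sum_{i=2}^re_ie_i^\top\Big),\qquad \|N\|_{\rm Fr}=1 .$$
Let $\mathcal L$ consist of the matrices supported on $\Omega$ that are orthogonal to $N$. It has dimension $n$, and its elements have at most $n/d+1\le2n/d$ nonzero rows. The orthogonal projection onto $\mathcal L$ is $\Pi(Z)=Z_\Omega-\langle N,Z\rangle N$, where $Z_\Omega$ keeps only the entries in $\Omega$.

With $\gamma=4/3$, we have $\Gamma=\gamma I$, $\mathcal R=\Pi/\gamma$ and $\Gamma'(D)=\frac12\gamma^2(D+D^\top)$. Therefore
$$B=\frac12\,\Pi\Big(\sum_iF_i(F_i+F_i^\top)\Big),\qquad F_i=\sqrt\gamma\,D_i .$$
Together with $N$, the $F_i$ form an orthonormal basis of the matrices supported on $\Omega$. The sum of $F(F+F^\top)$ over such a basis does not depend on the basis. In the basis $e_ie_j^\top$, $(i,j)\in\Omega$, it equals
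$$Y=\sum_{(i,j)\in\Omega}(1+\delta_{ij})\,e_ie_i^\top .$$
Thus $B=\frac12\Pi(Y-2N^2)$.

The matrix $Y$ is diagonal, its entries lie in $[0,d+1]$, and the first $r$ of them equal $d+1$. Since $\|N^2\|_{\rm Fr}\le1$, the matrix $-B$ differs by at most $Cd$ in operator norm from
$$\frac12\langle N,Y\rangle N=\frac{(d+1)(1+\sqrt{r-1})}4\Big(e_1e_1^\top+\frac1{\sqrt{r-1}}\sum_{i=2}^re_ie_i^\top\Big).$$
The diagonal entries with $i\ge2$ are at most $(d+1)/2$. The first differs from $\sqrt{nd}/4$ by at most $Cd$, because $\sqrt{r-1}\le\sqrt{n/d}\le1+\sqrt{r-1}$. This proves Lemma 3(a). ∎

### B. Example 2: A network with known links

This example combines the bias of predictive regressions [20] with a classical fact about Schur multipliers: deleting entries of a Hadamard matrix can greatly increase its norm.

Let $m=d/2$ and let $H$ be the Sylvester–Hadamard matrix of order $m$, scaled to be orthogonal. Its entries are $\pm m^{-1/2}$, and each set $\Omega_i=\{j:H_{ji}>0\}$ has at least $m/2$ elements. Put
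$$A_\circ=\frac13\begin{bmatrix}0&0\\H&I_m\end{bmatrix},\qquad \|A_\circ\|_{\rm op}=\frac{\sqrt2}3<\frac12 .$$
The pattern consists of the support of $A_\circ$ and the positions $(i,m+j)$ with $i\le m$ and $j\in\Omega_i$. Thus a node of the first group may be influenced by those nodes that it influences positively.

At $A_\star=A_\circ$, we have $\Gamma=\mathrm{diag}(I_m,\gamma I_m)$ with $\gamma=5/4$. We use the basis $e_ie_j^\top/\sqrt{\Gamma_{jj}}$, with $(i,j)$ in the pattern. Write $f_j=e_{m+j}$. For $i\le m$ and $k\ge1$,
$$A_\circ^kf_j=3^{-k}f_j,\qquad A_\circ^ke_i=3^{-k}\sum_lH_{li}f_l .$$
The term $\Gamma'_0(e_if_j^\top)$ vanishes on the lower right block, and $\sum_{k\ge1}3^{-2k-1}=1/24$. Hence
$$f_j^\top\,\Gamma'(e_if_j^\top)\,f_l=\frac\gamma{24}\big(H_{ji}\delta_{jl}+H_{li}\big).$$
For $l\in\Omega_i$, formula (3) now gives
$$B_{i,m+l}=\frac1{\gamma^2}\sum_{j\in\Omega_i}f_j^\top\,\Gamma'(e_if_j^\top)\,f_l=\frac{|\Omega_i|+1}{30\sqrt m}\ge\frac{\sqrt m}{60}.$$
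The other entries of the upper right block are zero. Testing this block against the constant unit vector on both sides yields $\|B\|_{\rm op}\ge m^{3/2}/120$.

Finally, $\sqrt{nd}\le(2m)^{3/2}$. By (8), there is therefore an absolute $c>0$ such that $\|A_\star-A_\circ\|_{\rm op}\le c$ implies $\|A_\star\|_{\rm op}\le1/2$ and $\|B(A_\star)\|_{\rm op}\ge m^{3/2}/240$. This proves Lemma 3(b). ∎

## VI. Conclusion

Correct linear restrictions can collect the small biases of many outputs into one large prediction error. For stable linear systems, the worst-case operator-norm error of structure-exploiting least squares is of order $\sqrt{d/T}+\sqrt{nd}/T$, which can exceed the agnostic error by a factor of order $\sqrt d$. A backward pass through the data removes this loss and recovers the benefit of structure in every norm.

Two questions remain open: whether the factor $\log d$ in the sample size of Theorem 3 is necessary, and which structures arising in physical models have a large bias matrix.

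## Appendix

*Proof of Lemma 1.* We follow the rotation argument of [10]. Let $\xi'$ be an independent copy of $\xi$, and put $\xi_\phi=\xi\sin\phi+\xi'\cos\phi$. For every $\phi$, the pair $(\xi_\phi,\partial_\phi\xi_\phi)$ has the law of $(\xi,\xi')$. Moreover,
$$F(\xi)-F(\xi')=\int_0^{\pi/2}F'(\xi_\phi)\,\partial_\phi\xi_\phi\,\mathrm d\phi .$$
The inequalities of Jensen and Minkowski give, for every norm $\nu$,
$$|\nu(F-\mathbb EF)|_q\le\frac\pi2\,\big|\nu\big(F'(\xi)\xi'\big)\big|_q . \tag{A.1}$$

Given $\xi$, the matrix $F'(\xi)\xi'$ is centered and Gaussian, with covariance at most $\Lambda(\xi)^2$ times the identity. Adding a conditionally independent centered Gaussian matrix gives it the law of $\Lambda(\xi)G$, where $G$ has independent standard Gaussian entries. By Jensen's inequality, the right-hand side of (A.1) is at most $\frac\pi2|\Lambda|_q\,|\nu(G)|_q$. If $F$ takes values in $\mathcal L$, we may replace $G$ by its orthogonal projection $\Pi(G)$ onto $\mathcal L$.

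The standard bounds $\big|\,\|G\|_{\rm op}\big|_q\le C\sqrt{d+q}$ and $\big|\,\|\Pi(G)\|_{\rm Fr}\big|_q\le C\sqrt{n+q}$ [11] complete the proof. ∎

*Proof of Lemma 2.* Since $\mathbb ES=0$, we have
$$\mathbb EQ=\mathcal R\Big(\sum_iD_i\,\mathbb E[\langle D_i,S\rangle\Phi]\Big),\qquad \langle D,S\rangle\Phi=\frac1{T^2}\sum_{t,u=0}^{T-1}(w_t^\top Dx_t)\,x_ux_u^\top .$$
The terms with $u\le t$ have mean zero. For $u=t+1+k$, write $x_u=A_\star^{k+1}x_t+A_\star^kw_t+\zeta$, where $x_t$, $w_t$ and $\zeta$ are independent and centered. Only the cross products of $x_t$ and $w_t$ contribute to the mean. As $\mathbb E[(w_t^\top Dx_t)w_tx_t^\top]=D\Gamma$, the term has mean $\Gamma_k'(D)$. There are $(T-1-k)_+$ such pairs $(t,u)$, so
$$\mathbb EQ=\frac1T\sum_{k\ge0}\Big(1-\frac{k+1}T\Big)_+B_k,\qquad B_k=\mathcal R\Big(\sum_iD_i\Gamma_k'(D_i)\Big). \tag{A.2}$$

To bound $B_k$, fix $Z$ with $\|Z\|_{\rm Fr}=1$ and define the linear map $\mathcal K(D)=\mathcal R(Z)\Gamma_k'(D)$ on $\mathbb R^{d\times d}$. Since $\Gamma_k'(D)$ is symmetric,
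$$\langle Z,B_k\rangle=\sum_i\langle\mathcal K(D_i),D_i\rangle=\mathrm{Tr}(\mathcal K\mathcal R). \tag{A.3}$$
The contraction $\mathcal R$ has rank $n$, so its Hilbert–Schmidt norm is at most $\sqrt n$. The maps $D\mapsto UDV$ and $D\mapsto UD^\top V$ both have Hilbert–Schmidt norm $\|U\|_{\rm Fr}\|V\|_{\rm Fr}$, and $\mathcal K$ is a sum of two such maps. Using $\|V\|_{\rm Fr}\le\sqrt d\,\|V\|_{\rm op}$ and the Cauchy–Schwarz inequality in (A.3), we obtain
$$\|B_k\|_{\rm Fr}\le2J^2\sqrt{nd}\;\|A_\star^k\|_{\rm op}\|A_\star^{k+1}\|_{\rm op}.$$
Furthermore,
$$(k+1)\|A_\star^k\|_{\rm op}\le\sum_{j=0}^k\|A_\star^j\|_{\rm op}\|A_\star^{k-j}\|_{\rm op}\le J^2 .$$
Hence $\sum_k(k+1)\|B_k\|_{\rm Fr}\le2J^5\sqrt{nd}$. Together with $B=\sum_kB_k$ and (A.2), this proves the first two claims.

For (8), differentiate (A.3) along the segment from $A$ to $A'$, and put $h=\|A-A'\|_{\rm op}$. The derivative of the $k$th power of the system matrix has operator norm at most $k2^{1-k}h$, and the derivative $\dot\Gamma$ of $\Gamma$ has operator norm at most $Ch$. The derivative of $\mathcal R$ is the map $Y\mapsto-\mathcal R(\mathcal R(Y)\dot\Gamma)$, which has rank at most $n$ and norm at most $Ch$. Applying the same Hilbert–Schmidt estimate to each term of the product rule bounds the derivative of (A.3) by $C(k+1)4^{-k}\sqrt{nd}\,h$. Summing over $k$ and integrating along the segment gives (8). ∎
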